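# Simple, Robust or Optimal: The Limits of Counting for Approximate Top-$k$ Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximate selection of the best $k$ of $n$ items from noisy pairwise comparisons, with no model for the comparison probabilities. Shah and Wainwright proved that counting wins is minimax optimal up to constants when the error requirement is sufficiently strict. We show that this restriction is essential. (a) For Hamming tolerance $h$, we find the minimax score separation, including its leading constant. It has a phase transition at $h=\sqrt n$ and is attained by counting followed by a small lottery. (b) In a round robin, we find the exact threshold of counting itself. Counting is optimal up to the transition, but it needs order $\log n$ times more comparisons than necessary when $h$ is a small constant fraction of $n$. (c) We construct a monotone error requirement under which, in a single round robin, *every* estimator needs a separation of order $\sqrt{\log n}$ times what suffices under stochastic transitivity.

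## 1 Introduction

Tournaments, surveys and crowdsourcing tasks produce noisy comparisons between pairs of items, from which one wants to select the $k$ best. A few mistakes are usually acceptable. This paper asks how much such tolerance helps, and whether the usual estimator takes full advantage of it.

Most sharp results on top-$k$ recovery assume the Bradley–Terry–Luce (BTL) model [CS15, CFMW19, CGZ22]. Shah and Wainwright [SW18] removed all modeling assumptions. They ranked each item by its probability of beating a random opponent, and analyzed the rule that selects the $k$ items with the most wins. With about $N$ comparisons per item, this rule meets any monotone error requirement once a suitable score separation exceeds $8\sqrt{\log n/N}$.

They also proved lower bounds of the same order, valid even within the BTL model. These bounds suggest that counting cannot be beaten, and that dispensing with a model costs nothing. However, they carry side conditions. For Hamming tolerance $h$, they need $h\le n^{1-\nu}$ for a fixed $\nu>0$, which excludes the natural request to get 99% of the top half right. The later refinement by Chen, Zhou, Tian and Shen [CZTS22] has the same restriction.

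We show that both conclusions fail without the side conditions.

- **The exact threshold.** We determine the minimax separation for Hamming recovery up to a factor $1+o(1)$, and give an estimator that attains it.
- **The cost of simplicity.** We determine the separation that counting needs in a round robin. Its ratio to the minimax value is unbounded.
- **The cost of robustness.** We construct a monotone requirement for which the model-free problem is harder than the stochastically transitive problem by an unbounded factor, whatever the estimator.

Section 2 sets up the problem and Section 3 states the results. Section 4 contains the proofs, and Section 5 lists open questions.

## 2 Background and problem formulation

### 2.1 Problem statement

We use the model of [SW18]. Item $i$ beats item $j$ with probability $M_{ij}=1-M_{ji}$, and its *score* is $\tau_i=\frac1n\sum_jM_{ij}$. Each pair has $r$ trials. Each trial produces a comparison with probability $p$, and all trials are independent. We put $N=npr$. The case $p=1$ is a round robin.

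We write $(1),\dots,(n)$ for the items in decreasing order of score. All classes below consist of matrices with distinct scores. A $k$-set *fails* at tolerance $h$ if it omits more than $h$ of the top $k$ items, that is, if its Hamming distance from the top-$k$ set exceeds $2h$. The relevant class is
$$\mathcal F_{k,h}(\Delta)=\{M:\ \tau_{(k-h)}-\tau_{(k+h+1)}\ge\Delta\}.$$
Let $\mathrm{Err}(\widehat S,\mathcal F)$ be the supremum over $M\in\mathcal F$ of the probability that the estimator $\widehat S$ fails. Estimators may be randomized.

Limits are taken as $n\to\infty$, and all parameters may depend on $n$. For Hamming recovery we assume
$$0\le 2h\le k,\qquad 1\le k\le \frac n2,\qquad y:=\log\frac n{h+1}\to\infty,\qquad \frac Ny\to\infty. \tag{1}$$
The case $k>n/2$ follows by reversing all comparisons and taking complements.

### 2.2 Comparison models

The BTL model has $M_{ij}=1/(1+e^{w_j-w_i})$ for some real parameters $w_i$. It lies in the class $\mathrm{SST}$ of *strongly stochastically transitive* matrices, in which $M_{i\ell}\ge M_{j\ell}$ for all $\ell$ whenever $i$ ranks above $j$.

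### 2.3 Counting, with and without a lottery

Let $W_i$ be the number of wins of item $i$ minus its number of losses. Define
$$X_i=(W_i+\xi_i)/\sqrt N,$$
where the $\xi_i$ are independent and uniform on $(-\frac12,\frac12)$. They serve only to break ties. Let $X_{[1]}>\dots>X_{[n]}$ be the sorted values, and let $S_j$ be the set of items with the $j$ largest values. When $p=1$, the set $S_k$ is the counting estimator of [SW18], with ties broken at random.

The *lottery estimator* $\widehat S_{\rm lot}$ equals $S_k$ if $h\le\sqrt n$. Otherwise, let $q=\lfloor h/y\rfloor$ and compute
$$T=\tfrac12\big(X_{[k]}+X_{[k+1]}\big),\qquad g_+=X_{[k-h-q]}-T,\qquad g_-=T-X_{[k+h+q+1]}.$$

- If $g_-\le g_+$, **fill**: add to $S_{k-q}$ a uniformly random $q$-subset of its complement.
- If $g_->g_+$, **drop**: remove from $S_{k+q}$ a uniformly random $q$-subset.

The lottery is thus held on the more crowded side of the cutoff. The rule costs one sort and does not need to know the separation.

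## 3 Main results

### 3.1 The minimax threshold for Hamming recovery

Define
$$\Delta^*=\frac1{\sqrt{2npr}}\left(\sqrt{\log\frac n{h+1}}+\sqrt{\log\frac k{1+h^2/n}}\right).$$

**Theorem 1.** *Assume (1) and fix $\epsilon\in(0,1)$.*

*(a) The lottery estimator satisfies* $\mathrm{Err}\big(\widehat S_{\rm lot},\mathcal F_{k,h}((1+\epsilon)\Delta^*)\big)\to0$.

*(b) Every estimator satisfies* $\mathrm{Err}\big(\widehat S,\mathcal F_{k,h}((1-\epsilon)\Delta^*)\big)\to1$, *even if the class is restricted to BTL matrices.*

**Remarks.** The term $h^2/n$ is a birthday effect. Suppose that $k-h$ leaders stand out and all other items are nearly tied. The estimator has about $h$ spare slots, and by luck these catch about $h^2/n$ of the remaining top-$k$ items. Each lucky catch pays for one missed leader. The task is therefore to admit only about $h$ of the other items while missing only about $h^2/n$ leaders. These two demands give the two square roots.

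**Comparison with earlier work.** The upper bounds of [SW18, CZTS22] have order $\sqrt{\log n/N}$ for every $h$. Theorem 1 shows that the true order is $\sqrt{y/N}$ and identifies the constant.

Chen, Gao and Zhang [CGZ22] found sharp constants under the BTL model, assuming a gap between positions $k$ and $k+1$. For $h=0$, our formula agrees with theirs at vanishing dynamic range. Sums of two square roots also occur in Gaussian variable selection [BNST18]. The class $\mathcal F_{k,h}$ leaves $2h$ scores free, and this changes the answer. For $k=n/2$ and $h>\sqrt n$, the error rate of [CGZ22] corresponds to a gap of $2\sqrt{y/(2N)}$, whereas $\Delta^*\sim(1+\sqrt2)\sqrt{y/(2N)}$.

Randomized selection has appeared in related problems. Heckel et al. [HSRW18] observed that random guessing helps on certain instances of active approximate ranking. Goldberg, Fanti and Shah [GFS25] derived partial lotteries from a maximin criterion for interval data.

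### 3.2 The threshold of counting

Define
$$\Delta^{\rm c}=\frac1{\sqrt{2npr}}\left(\sqrt{\log\frac n{h+1}}+\sqrt{\log k}\right).$$

**Theorem 2.** *Assume (1) and $p=1$, and fix $\epsilon\in(0,1)$.*

*(a) Counting satisfies* $\mathrm{Err}\big(S_k,\mathcal F_{k,h}((1+\epsilon)\Delta^{\rm c})\big)\to0$.

*(b) Conversely,* $\mathrm{Err}\big(S_k,\mathcal F_{k,h}((1-\epsilon)\Delta^{\rm c})\big)\to1$, *and the same holds under any other rule for breaking ties.*

*(c) On transitive models,* $\mathrm{Err}\big(S_k,\mathrm{SST}\cap\mathcal F_{k,h}((1+\epsilon)\Delta^*)\big)\to0$.

For example, take $k=n/2$ and $h=n^\gamma$ with $0<\gamma<1$. In units of $\sqrt{\log n/(2N)}$,
$$\Delta^*\sim\sqrt{1-\gamma}+\min\big\{1,\sqrt{2(1-\gamma)}\big\},\qquad \Delta^{\rm c}\sim\sqrt{1-\gamma}+1.$$
Counting has the optimal constant exactly when $\gamma\le1/2$. For linear tolerance, it has the wrong rate.

**Corollary 1.** *For each $\delta>0$ there is $\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$, $p=1$, $k=\lfloor n/2\rfloor$ and $h=\lfloor\rho n\rfloor$. Then for all large $n$ and all $r$,*
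$$\mathrm{Err}\Big(\widehat S_{\rm lot},\mathcal F_{k,h}\Big(2\sqrt{\tfrac{\log(1/\rho)}{nr}}\Big)\Big)\le\delta,\qquad \mathrm{Err}\Big(S_k,\mathcal F_{k,h}\Big(\tfrac12\sqrt{\tfrac{\log n}{nr}}\Big)\Big)\ge1-\delta.$$

Counting loses because it relies on noise for its lucky catches. A good item whose matches are nearly deterministic never gets lucky. In a round robin, the BTL maximum likelihood estimator orders the items by their wins, so it suffers the same loss.

It is known that unequal noise levels can mislead selection by raw averages [BKMR12, ADM+23]. Chen et al. [CGMS17] showed that counting is far from *instance* optimal under SST. Corollary 1 shows that it is not even minimax optimal over the classes of [SW18].

### 3.3 Monotone requirements and the cost of robustness

A family $\mathfrak S$ of $k$-sets of positions is *monotone* if it is closed under replacing a position by a better one. An estimate now fails if the set of true positions of its items is not in $\mathfrak S$. The separation introduced in [SW18] is
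$$\Delta_{\mathfrak S}=\max_{\{t_1<\dots<t_k\}\in\mathfrak S}\ \min_{j\in[k]}\big(\tau_{(j)}-\tau_{(k+t_j-j+1)}\big),$$
where $\tau_{(i)}=-\infty$ for $i>n$. Let $\mathcal F_{\mathfrak S}(\Delta)=\{M:\Delta_{\mathfrak S}\ge\Delta\}$.

By Theorem 1, a better estimator restores the BTL threshold for Hamming error. We now give a family for which no estimator can do so. Let $n$ be a multiple of 4, and set
$$k=n/4,\qquad a=\lfloor n^{1/12}\rfloor,\qquad b=a^2,\qquad \sigma=a^{3/2}.$$
Let $\mathfrak S$ consist of the $k$-sets $S$ that satisfy at least one of these conditions:

- **(i)** $[a]\subseteq S$;
- **(ii)** $|S\cap[a]|\ge\frac34a$, $\ |S\cap[b]|\ge\frac b4-\sigma$, and $|S\setminus[n-b]|\le\frac b4+\sigma$.

This family is monotone. It asks us either to find all of the best $a$ items, or to find most of them while doing essentially no worse than chance at both ends of the ranking.

**Theorem 3.** *Let $p=r=1$, and let $\mathfrak S$ be this family.*

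*(a) Counting satisfies* $\mathrm{Err}\big(S_k,\mathrm{SST}\cap\mathcal F_{\mathfrak S}(10/\sqrt n)\big)\to0$.

*(b) Every estimator satisfies* $\mathrm{Err}\big(\widehat S,\mathcal F_{\mathfrak S}(\frac1{50}\sqrt{\log n/n})\big)\to1$.

The order in part (b) is tight, by the upper bound of [SW18].

## 4 Proofs

We write "whp" for "with probability tending to one", and assert inequalities only for large $n$. Since all claims are limits, we may fix a sequence of matrices and pass to subsequences when distinguishing cases.

In lower bounds we use matrices with tied scores, together with a compatible ordering. This is harmless. Mixing in a tiny multiple of the deterministic matrix for that ordering makes the scores distinct. For a BTL matrix, perturb its parameters instead. The sample space is finite, so the effect on all probabilities and separations is arbitrarily small.

Put
$$\theta_i=\mathbb EX_i=2\sqrt N(\tau_i-\tfrac12),\qquad Z_i=X_i-\theta_i.$$
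Each $Z_i$ is a sum of independent centered variables bounded by $2/\sqrt N$, and $\operatorname{var}Z_i\le1+o(1)$. Under SST, comparing summands shows that $X_{(1)},\dots,X_{(n)}$ are stochastically decreasing.

We use three lemmas, proved in Section 4.5.

**Lemma 1.** *Let $Z$ be $Z_i$ or $-Z_i$. The following hold uniformly in $M$ and $i$.*

*(a) If $x\to\infty$ and $x=o(\sqrt N)$, then $\mathbb P(Z\ge x)\le e^{-(1-o(1))x^2/2}$. If also $\operatorname{var}Z\to1$, then $\mathbb P(Z>x)\ge e^{-(1+o(1))x^2/2}$.*

*(b) $\mathbb P(Z>0)\ge c_0:=1/204$.*

*(c) If $w\ge10$ and $x\ge w/2$, then $\mathbb P(Z>x-w)\ge3\,\mathbb P(Z>x)$.*

**Lemma 2.** *For $I\subseteq[n]$, let $F_I(t)=|\{i\in I:X_i>t\}|$ and $f_I=\mathbb EF_I$. Then $\operatorname{var}F_I(t)\le f_I(t)$. If $h\to\infty$, then whp*
$$\sup_t\big|\min\{F_I(t),4h\}-\min\{f_I(t),4h\}\big|=o(h).$$
*The same statements hold for the number of items below $t$.*

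The third lemma is a switching argument, of the kind used in combinatorial enumeration.

**Lemma 3.** *Let $A$ be a uniformly random subset of a set $\Omega$, of fixed size at most $k$. Let the data $Y$ have likelihood $P_A(Y)$. Suppose that whp there are sets $L\subseteq A$ and $H\subseteq\Omega\setminus A$, of sizes at least $\ell_1$ and $\ell_2$, such that*
$$P_{(A\setminus\{i\})\cup\{j\}}(Y)\ge P_A(Y)\qquad\text{for all }i\in L,\ j\in H.$$
*Let $0\le u<\ell_1$ be an integer with $v:=k-|A|+u<\ell_2$. Then every estimator of size $k$ satisfies*
$$\mathbb P\big(|A\setminus\widehat S|\le u\big)\le\frac{(u+1)(v+1)}{(\ell_1-u)(\ell_2-v)}+o(1).$$

### 4.1 Proof of Theorem 1

Split the true ranking into consecutive blocks $A,G,B,C$ of sizes $k-h,\ h,\ h,\ n-k-h$. A $k$-set $S$ succeeds exactly when its *margin*
$$\mu(S):=|S\cap G|-|A\setminus S|=|B\setminus S|-|S\cap C| \tag{2}$$
is nonnegative. Set
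$$m=1+h^2/n,\qquad s_1=\sqrt{2y},\qquad s_2=\sqrt{2\log(k/m)},\qquad s_3=\sqrt{2\log k}.$$
Then $2\sqrt N\Delta^*=s_1+s_2$ and $2\sqrt N\Delta^{\rm c}=s_1+s_3$. Since $(h+1)^2\le2(n+h^2)$, we have
$$n/m\le2e^{2y}\qquad\text{and hence}\qquad s_2\le\sqrt2\,s_1. \tag{3}$$
Write $U=\theta_{(k-h)}$, $D=\theta_{(k+h+1)}$ and $\theta^*=\theta_{(k)}$. For every $h$, let $T$ be the midpoint of $X_{[k]}$ and $X_{[k+1]}$.

#### 4.1.1 Proof of part (a)

We begin with two observations. Suppose that $w\to\infty$, $w=o(\sqrt N)$ and $0\le s=O(w)$, and put $\eta=e^{-w^2/4}$. By Lemma 1(a) and Markov's inequality, whp
$$|\{i\in A:X_i\le U-s-w\}|\le\eta ke^{-s^2/2},\qquad |\{i\in C:X_i\ge D+s+w\}|\le\eta ne^{-s^2/2}. \tag{4}$$

Next, suppose that $h\to\infty$, and let $c_1=c_0/2$. By Lemmas 1(b) and 2, whp at least $c_1h$ items of $G$ lie above $\theta^*$, and at least $c_1h$ items of $B$ lie below it. Hence (2) gives
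$$T\ge\theta^*\ \Rightarrow\ |S_k\cap C|\ge c_1h-\mu(S_k),\qquad T<\theta^*\ \Rightarrow\ |A\setminus S_k|\ge c_1h-\mu(S_k). \tag{5}$$

**Step 1: no lottery.** We claim that $S_k$ succeeds whp if $N/\log n\to\infty$ and $U-D\ge(1+\epsilon)(s_1+s_3)$.

Take $w=\epsilon(s_1+s_3)/10$. By (4), whp no item of $A$ lies below $U-s_3-w$, and at most $\eta(h+1)$ items of $C$ lie above $D+s_1+w$. The first of these levels exceeds the second. If $h$ is bounded, all of $A$ therefore lies above all of $C$. Then $A\subseteq S_k$ or $S_k\cap C=\emptyset$, and either gives success.

Now let $h\to\infty$, and suppose that $\mu(S_k)<0$. If $T\ge\theta^*$, then (5) forces $T<D+s_1+w$. Thus $A\subseteq S_k$, a contradiction.

If $T<\theta^*$, put $s_0=\sqrt{2\log(k/(h+1))}$. Then (4) and (5) force $T>U-s_0-w$. Concavity of the square root gives $s_0+\sqrt{2\log n}\le s_1+s_3$, so $T>D+\sqrt{2\log n}+w$. By (4), $S_k\cap C=\emptyset$, again a contradiction. This proves the claim.

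If $h\le\sqrt n$, then $y\asymp\log n$ and $s_3-s_2=O(1)$, so the claim proves part (a). From now on, assume $h>\sqrt n$.

**Step 2: reduction to a small margin.** We now have $m\le2h^2/n$, and $k\ge2h$ gives $s_2\ge s_1$. Take $w=\epsilon(s_1+s_2)/10$, so that $\eta\le e^{-cy}$ for a constant $c>0$. Since $q\sim h/y$, we have $\eta h\ll q\ll h$. Define
$$t_0=D+s_1+w,\quad t_1=U-s_2-w,\quad t_2=D+s_2+w,\quad t_3=U-s_1-w.$$
These satisfy $t_0+8w\le t_1\le t_3$ and $t_0\le t_2\le t_3-8w$. By (4), whp
$$\begin{aligned}|\{i\in C:X_i\ge t_0\}|&\le\eta(h+1),&\qquad |\{i\in A:X_i\le t_1\}|&\le2\eta h^2/n,\\ |\{i\in A:X_i\le t_3\}|&\le\eta(h+1),& |\{i\in C:X_i\ge t_2\}|&\le2\eta h^2/k.\end{aligned} \tag{6}$$

Either lottery replaces at most $q$ members of $S_k$, so it succeeds if $\mu(S_k)\ge q$. We may therefore assume $\mu(S_k)<q$. Steps 3 and 4 treat the case $T\ge\theta^*$.

**Step 3: filling succeeds.** By (5), the set $S_{k-q}$ contains at least $c_1h-2q$ items of $C$. By (6), one of them lies below $t_0$. Consequently,
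$$T<t_0\qquad\text{and}\qquad |A\setminus S_{k-q}|\le2\eta h^2/n. \tag{7}$$

Condition on $X$. Filling selects each item of $G$ with probability at least $q/n$, and these events are nonpositively correlated. So the number selected from $G$ has mean at least $qh/n\gg\eta h^2/n$, and variance at most its mean.

If $2\eta h^2/n<1$, then no item of $A$ is missed. Otherwise that mean tends to infinity, and Chebyshev's inequality shows that the margin is nonnegative whp.

**Step 4: the estimator chooses to fill.** By (6), at least $k-h-q$ items lie above $t_3$, so $g_+\ge8w$. It suffices to find $h+q+1$ items in the interval $(T-w,T)$, because then $g_-<w$.

By (7) and $\mu(S_k)<q$, both $|\mu(S_k)|$ and $|S_k\cap G|$ are $o(h)$. Put $I=B\cup C$. Then $F_I(T)=h-\mu(S_k)\sim h$, and Lemma 2 gives $f_I(T)\sim h$.

If $T\ge\theta^*+w/2$, then Lemma 1(c) gives $f_I(T-w)\ge3f_I(T)$. By Lemma 2, the interval contains at least $(2-o(1))h$ items.

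Suppose instead that $\theta^*\le T<\theta^*+w/2$. For every $x\ge0$,
$$\mathbb P(Z_i>x-w)\ge(1+c_0)\,\mathbb P(Z_i>x).$$
For $x\ge w/2$, this follows from Lemma 1(c). For $x<w/2$, the left side is $1-o(1)$, while $\mathbb P(Z_i>x)\le1-c_0$. Thus $f_I(T-w)\ge(1+c_0)f_I(T)$, and the interval contains at least $(c_0-o(1))h$ items of $I$.

In addition, whp all but $o(h)$ items of $G$ lie above $\theta^*-w/2>T-w$, by the inequalities of Chebyshev and Markov. Only $o(h)$ of them lie above $T$. The interval therefore contains at least $(1+c_0-o(1))h$ items, which is enough.

**Step 5: the case $T<\theta^*$.** Replace $X$ by $-X$, the blocks $(A,G,B,C)$ by $(C,B,G,A)$, and selected sets by their complements. The second line of (6) gives
$$T>t_3\qquad\text{and}\qquad |S_{k+q}\cap C|\le2\eta h^2/k. \tag{8}$$
Dropping omits each item of $B$ with probability at least $q/(2k)$, so it succeeds whp as in Step 3. The argument of Step 4 gives $g_+<w$ and $g_-\ge8w$, so the estimator chooses to drop. ∎

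#### 4.1.2 Proof of part (b)

Choose the ranking uniformly at random. Let $z$ be the indicator of $A$, let $\Delta=(1-\epsilon)\Delta^*$, and set
$$M_{ij}=\tfrac12+\Delta(z_i-z_j).$$
By (1) and (3), $\Delta\to0$. Thus $M$ is a BTL matrix and every $\operatorname{var}Z_i$ tends to 1. The gap is $\Gamma:=U-D=(1-\epsilon)(s_1+s_2)$.

Call item $i$ *high* if $X_i>D+(1-\frac\epsilon2)s_1$, and *low* if $X_i<D+(1-\frac{3\epsilon}4)s_1$. The next lemma is proved in Section 4.1.3.

**Lemma 4.** *Let $0\le s\le s_3$ and $s=o(\sqrt N)$. Suppose that $\theta_i=U$ on $A$ and $\theta_i=D$ on $C$, with $U-D=(1-\epsilon)(s_1+s)$. Suppose that $\operatorname{var}Z_i\to1$ uniformly on $A\cup C$, except possibly for one item of $A$. Then whp $C$ contains at least $2y(h+1)$ high items, and $A$ contains more than $\min\{|A|/2,\ 3yke^{-s^2/2}\}$ low items.*

Let $u=\lfloor yh^2/n\rfloor$. Then $6u\le h\le|A|$ and $m/2\le u+1\le ym$. Lemma 4 with $s=s_2$ gives at least $3u+1$ low items in $A$.

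We next show that exchanging a low item for a high item usually increases the likelihood. Let $d(\cdot,\cdot)$ count the observed comparisons between items or sets. Up to a term independent of $A$,
$$\log P_A(Y)=\lambda\sum_{i\in A}W_i-\kappa\,d(A,A^c), \tag{9}$$
where
$$\lambda=\operatorname{artanh}(2\Delta)\sim\Gamma/\sqrt N,\qquad \kappa=-\tfrac12\log(1-4\Delta^2)\sim\Gamma^2/(2N).$$
Put $R_i=d(i,A)-d(i,A^c)$. Exchanging $i\in A$ with $j\notin A$ changes $d(A,A^c)$ by $R_i-R_j+2d(i,j)$.

With $\zeta=\epsilon/30$, call item $i$ *regular* if
$$|R_i-pr(2|A|-n)|\le\zeta N\qquad\text{and}\qquad\max_jd(i,j)\le\zeta N.$$
Suppose that $i$ is low, $j$ is high and both are regular. Then the exchange increases (9) by at least
$$(1+o(1))\,\epsilon\Gamma s_1/4-(2+o(1))\,\zeta\Gamma^2,$$
which is positive because $\Gamma\le3s_1$.

By Bernstein's inequality and the Chernoff bound $\mathbb P(d(i,j)\ge\zeta N)\le(e/(\zeta n))^{\zeta N}$, an item is irregular with probability at most $e^{-cN}$ for a constant $c>0$. By (1) and (3), $ne^{-cN}=o(u+1)$. So whp at most $u$ items are irregular.

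Lemma 3 now applies with $\ell_1=2u+1$ and $\ell_2=y(h+1)$, and gives
$$\mathbb P\big(|A\setminus\widehat S|\le u\big)\le\frac{h+u+1}{y(h+1)-h-u}+o(1)\to0.$$

Finally, condition on $A$ and $\widehat S$, and suppose that $u':=|A\setminus\widehat S|\ge u+1$. The set $G$ is still a uniformly random $h$-subset of $A^c$, so $|\widehat S\cap G|$ has mean at most $2h(h+u')/n$. Success requires $|\widehat S\cap G|\ge u'$. By Markov's inequality, this has probability at most $2/y+2h/n\to0$. ∎

#### 4.1.3 Proof of Lemma 4

We have $|C|\ge n/4$. By Lemma 1(a), the expected number of high items in $C$ is at least
$$\tfrac n4\,e^{-(1+o(1))(1-\epsilon/2)^2y}\ge(h+1)e^{\epsilon y/2}.$$
Lemma 2 and Chebyshev's inequality give the first claim.

The cutoff for being low equals $U-(1-\epsilon)s+\epsilon s_1/4$. If $s\le\epsilon s_1/8$, it exceeds $U$ by a diverging amount, so whp more than half of $A$ is low.

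Otherwise $s^2\ge\epsilon^2y/32$ and $k\to\infty$. The expected number of low items in $A$ is then at least
$$(k/2-1)\,e^{-(1-\epsilon)s^2/2}\gg yke^{-s^2/2}\ge y.$$
Lemma 2 and Chebyshev's inequality finish the proof. ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 Proof of part (a)

Since $N\ge n$, this is Step 1 of Section 4.1.1. ∎

#### 4.2.2 Proof of part (b)

We make the matches of $G$ nearly deterministic without affecting any score. Rank the items as $1,\dots,n$, and group them into couples $\{1,2\},\{3,4\},\dots$, leaving out item $n$ if $n$ is odd.

Define an antisymmetric matrix $E$ as follows. If $i<j$ lie in different couples, at least one of which meets $G$, put $E_{ij}=-E_{ji}=(-1)^{i+j}$. All other entries are zero. Each $2\times2$ block has zero row and column sums, so every row of $E$ sums to zero.

Let $\Delta=(1-\epsilon)\Delta^{\rm c}$, which is $O(\sqrt{\log n/n})$. Let $z_i$ equal $1$ on $A$, $s_1/(s_1+s_3)$ on $G$, and $0$ elsewhere. Set
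$$M_{ij}=\tfrac12+(\tfrac12-\Delta)E_{ij}+\Delta(z_i-z_j)\in[0,1].$$
Then $\tau_i-\tau_j=\Delta(z_i-z_j)$. Hence $U-D=(1-\epsilon)(s_1+s_3)$, and $\theta_i=D+(1-\epsilon)s_1$ on $G$.

For $i\in G$, all but three entries of row $i$ of $M$ are within $2\Delta$ of 0 or 1. Thus $\operatorname{var}Z_i=O(\sqrt{\log n/n})$. Bernstein's inequality and a union bound show that whp $|Z_i|\le1$ for every $i\in G$.

Apart from at most one item of $A$, each item of $A\cup C$ has at most $h+2=o(n)$ nonzero entries in its row of $E$, so its variance tends to 1. By Lemma 4 with $s=s_3$, whp $C$ has more than $h$ high items and $A$ has a low item.

A successful set contains at most $h$ items of $C$, so it omits a high item. That item has strictly more wins than the low item and than every item of $G$. If counting omits it, then counting also omits these $h+1$ members of the top $k$. So counting fails. ∎

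#### 4.2.3 Proof of part (c)

For $h\le\sqrt n$, the claim follows from Theorem 1(a). Let $h>\sqrt n$, and consider the event that $\mu(S_k)<0$ and $T\ge\theta^*$. By (5) and (7), we may assume that $F_C(T)\ge c_1h$ and $|A\setminus S_k|\le2\eta h^2/n$.

Choose a deterministic $t$ with $f_C(t)=c_1h/2$. By Lemma 2, whp $F_C(t)<c_1h$. This forces $T<t$, so $|S_k\cap G|\ge F_G(t)$. Stochastic monotonicity gives
$$f_G(t)\ge hf_C(t)/n=c_1h^2/(2n)\gg\eta h^2/n.$$
As in Step 3, either no item of $A$ is missed, or whp $F_G(t)\ge2\eta h^2/n$. The event therefore has vanishing probability.

The case $T<\theta^*$ is symmetric. It uses (8), and $|A|\le k$ in place of $|C|\le n$. ∎

### 4.3 Proof of Corollary 1

By (3) and $y\le\log(1/\rho)$, we have $1.1\,\Delta^*\le2\sqrt{\log(1/\rho)/N}$. Since $k\ge h+1$, we also have $0.9\,\Delta^{\rm c}\ge\frac12\sqrt{\log n/N}$.

If the corollary were false, one of its inequalities would fail along a sequence with $\rho\to0$ and $n\to\infty$. Such a sequence satisfies (1). This contradicts Theorem 1(a) or Theorem 2(b) with $\epsilon=0.1$. ∎

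### 4.4 Proof of Theorem 3

Here $N=n$. Put $j_0=\lceil3a/4\rceil$. The set formed by $[a]$ and the last $k-a$ positions is in $\mathfrak S$. Every member of $\mathfrak S$ has $t_{j_0}\le a$. These two facts give
$$\tau_{(a)}-\tau_{(k+1)}\le\Delta_{\mathfrak S}\le\tau_{(j_0)}-\tau_{(k+a)}. \tag{10}$$

#### 4.4.1 Proof of part (a)

Label the items by rank. We show that condition (ii) holds whp. Choose $t^\pm$ with $f_{[n]}(t^\pm)=k\mp n^{2/3}$. By Lemma 2, whp
$$\{i:X_i>t^+\}\subseteq S_k\subseteq\{i:X_i>t^-\}.$$

By stochastic monotonicity, the expected number of the best $b$ items above $t^+$ is at least $b/4-o(1)$. Likewise, the expected number of the worst $b$ items above $t^-$ is at most $b/4+o(1)$. Both counts have standard deviation at most $\sqrt b=o(\sigma)$. This gives the last two inequalities of (ii).

For the first inequality, let $\pi_i=\mathbb P(X_i>t^+)$, which is nonincreasing in $i$. By Lemma 2, it suffices to show that $\pi_1,\dots,\pi_a$ average at least $0.79$. By (10), $\theta_{j_0}-\theta_{k+a}\ge20$. Chebyshev's inequality gives $\mathbb P(|Z_i|\ge10)\le0.02$.

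If $t^+\ge\theta_{j_0}-10$, then $\pi_i\le0.02$ for $i>k+a$. The first $k+a$ values therefore average at least $0.92-o(1)$, and so do the first $a$.

Otherwise $\pi_i\ge0.98$ for $i\le j_0$. Also $\pi_a\ge(k-n^{2/3}-a)/n=\frac14-o(1)$. The average is then at least $\frac34(0.98)+\frac1{16}-o(1)>0.79$. ∎

#### 4.4.2 Proof of part (b)

With one comparison per pair, the noise level of an item can be hidden. We choose these levels so that bad items resemble outstanding items slightly more often than good items do. Any estimator that finds the outstanding items must then favor the bad items over the good ones.

**Step 1: a signed mixture.** We obtain two priors by splitting a signed measure, a device familiar from functional estimation [LNS99]. Let $K=\lfloor(\log n)/100\rfloor$, and consider the probability density
$$\nu(x)=Q^{-1}e^{-x^2}\big(1-e^{-x^2/K}\big)^K,$$
where $Q$ is the normalizing constant.

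We have $Q\nu(\sqrt Kt)=\psi(t)^K$, where $\psi(t)=e^{-t^2}(1-e^{-t^2})$. This function is even and integrable, and attains its maximum $1/4$ only at $\pm\sqrt{\log2}$. It follows that $Q\ge5^{-K}$, and that $J=[\sqrt K/2,\sqrt K]$ satisfies $\nu(J)\to1/2$.

The binomial theorem writes $\nu$ as a signed combination of centered normal densities with variances in $[\frac14,\frac12]$. The absolute values of the coefficients sum to at most $\sqrt\pi\,2^K/Q\le2\cdot10^K$. Grouping terms by sign gives
$$\nu=(\Lambda+1)\varphi_{\rm bad}-\Lambda\varphi_{\rm good},\qquad \Lambda\le n^{0.024}=o(\sqrt a), \tag{11}$$
where $\varphi_{\rm bad}$ and $\varphi_{\rm good}$ are probability mixtures of such normal densities. Let $\varphi_{\rm star}=\nu\mathbf 1_J/\nu(J)$.

**Step 2: the random matrix.** Fix a set $V$ of $2b$ items, and let $\Omega$ be its complement. Within $V$, put $M_{ij}=1/2$. Choose a uniformly random set $A\subseteq\Omega$ of size $\lfloor\sqrt a\rfloor$, with indicator $z$. Within $\Omega$, put
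$$M_{ij}=\tfrac12+\sqrt{K/n}\,(z_i-z_j).$$

Independently, each $i\in V$ is a *star* with probability $\alpha=0.55/a$, and is otherwise *good* or *bad* with equal probability. Its row against $\Omega$ is a uniformly random permutation of a vector with $v_i$ entries equal to $1/2$. The other entries are zeros and ones, and the number of ones minus the number of zeros is $e_i$.

Write $\langle x\rangle$ for the even integer nearest to $x$. We choose $v_i$ and $e_i$ as follows.

- For a star, $v_i=0$ and $e_i=\langle\sqrt n\,x\rangle$, where $x\sim\varphi_{\rm star}$.
- For a good item, $e_i=4b$ and $v_i=\langle n\varsigma^2\rangle$, where $\varsigma^2$ is the variance of a random component of $\varphi_{\rm good}$.
- For a bad item, $e_i=-4b$, and $v_i$ is drawn in the same way from $\varphi_{\rm bad}$.

Such vectors exist because $|\Omega|$, $v_i$ and $e_i$ are even and $v_i+|e_i|\le|\Omega|$.

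The row sum $\sum_j(2M_{ij}-1)$ equals $e_i$ on $V$. It equals $(2+o(1))\sqrt{Kn}$ on $A$, and has absolute value at most $2b+1$ on $\Omega\setminus A$. The true order is therefore
$$A,\quad\text{stars},\quad\text{good items},\quad\Omega\setminus A,\quad\text{bad items}.$$

Whp there are between $a$ and $1.2a$ stars, and the numbers of good and bad items are both $b+o(\sigma)$. On this event, (10) gives
$$\Delta_{\mathfrak S}\ge(\tfrac14-o(1))\sqrt{K/n}>\tfrac1{50}\sqrt{\log n/n}.$$
It remains to show that (i) and (ii) both have vanishing probability under this prior.

**Step 3: condition (i).** This condition requires $A\subseteq\widehat S$. Let $W_i'$ be the net number of wins of item $i$ against $\Omega$. Every pair is compared exactly once. So, as in (9), the likelihood of $A$ is an increasing function of $\sum_{i\in A}W_i'$.

Apply Lemmas 1(a) and 2 to the tournament on $\Omega$. An item of $A$ has $W_i'\le0$ with probability at least $e^{-(2+o(1))K}\ge n^{-0.021}$. Since $|A|\sim n^{1/24}$, whp at least $n^{0.01}$ items of $A$ do so.

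By the central limit theorem and Lemma 2, whp at least $0.4n$ items of $\Omega\setminus A$ have $W_i'\ge0$. Lemma 3 with $u=0$ now gives $\mathbb P(A\subseteq\widehat S)\to0$.

**Step 4: reduction to continuous observations.** Fix a good or bad item and its variance $\varsigma^2$. Then $W_i'-e_i$ is a sum of $v_i$ fair signs. Compare it with $\langle\sqrt n\,x\rangle$, where $x\sim\mathcal N(0,\varsigma^2)$.

By the de Moivre–Laplace local limit theorem, their point probabilities differ by $O(1/n)$ uniformly. Both laws put mass $O(n^{-1/3})$ outside $[-n^{2/3},n^{2/3}]$. Their total variation distance is thus $O(n^{-1/3})$. By unimodality of the binomial law, the shift by $e_i$ adds $O(b/\sqrt n)=O(n^{-1/3})$.

Since $bn^{-1/3}\to0$, we may replace every $W_i'$ with $i\in V$ by $\langle\sqrt n\,x_i\rangle$, at a total cost $o(1)$. Here $x_i$ has the density of the type of $i$, independently across $i$. For stars the replacement is exact.

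Given $W_i'$, the outcomes of $i$ against $\Omega$ are arranged uniformly, whatever its type. All remaining outcomes are independent of these rows and their types. We may therefore assume that $\widehat S$ is a function of $(x_i)_{i\in V}$ and independent randomness.

**Step 5: condition (ii).** Give item $i\in V$ the weight
$$\omega_i=\frac{\nu(J)}{1.1a}\ \ \text{(star)},\qquad \omega_i=\frac{\Lambda}{b(1-\alpha)}\ \ \text{(good)},\qquad \omega_i=-\frac{\Lambda+1}{b(1-\alpha)}\ \ \text{(bad)}.$$
Let $\Xi=\sum_{i\in\widehat S\cap V}\omega_i$, and let $\bar\varphi$ be the marginal density of $x_i$. Bayes' rule and (11) give
$$\mathbb E[\omega_i\mid x_i]=\frac{\nu(x_i)\mathbf 1_J(x_i)-\nu(x_i)}{2b\,\bar\varphi(x_i)}\le0.$$
Given $(x_i)$ and $\widehat S$, the weights are independent. Moreover,
$$\sum_{i\in V}\mathbb E\omega_i^2=O\big(1/a+(\Lambda+1)^2/b\big)\to0.$$
Chebyshev's inequality therefore gives $\Xi\le0.05$ whp.

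On the event of Step 2, condition (ii) forces $\widehat S$ to contain at least $\frac34a-\sqrt a$ stars, at least $\frac b4-2\sigma$ good items, and at most $\frac b4+2\sigma$ bad items. Since $\Lambda\sigma/b\to0$, this implies
$$\Xi\ge\frac12\cdot\frac{0.75}{1.1}-\frac14-o(1)>0.08.$$
Hence (ii) has vanishing probability. ∎

### 4.5 Proofs of Lemmas 1–3

**Proof of Lemma 1.** (a) The upper bound is Bernstein's inequality. The lower bound follows from Kolmogorov's converse inequality [LT91, Lemma 8.1], which we recall. For each $\gamma>0$ there are $x_0,\delta_0>0$ with the following property. If $Z$ is a finite sum of independent centered variables bounded by $\beta$, with total variance $v$, then
$$\mathbb P(Z>x)\ge e^{-(1+\gamma)x^2/(2v)}\qquad\text{whenever }x\ge x_0\sqrt v\text{ and }x\beta\le\delta_0v.$$

(b) The variable $Z'=\sqrt NZ$ has summands bounded by 2. Its variance $v$ is at least $1/12$, because of $\xi_i$. Hence $\mathbb EZ'^4\le3v^2+4v\le51v^2$, and Hölder's inequality gives $\mathbb E|Z'|\ge\sqrt{v/51}$. The claim follows from
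$$\tfrac12\mathbb E|Z'|=\mathbb E\max\{Z',0\}\le\sqrt{v\,\mathbb P(Z'>0)}.$$

(c) We use the classical first-passage argument. The summands of $Z$ are bounded by 1, and their total variance is at most 2. Let $\mathcal E$ be the event that some partial sum exceeds $x-w/2$. This event contains $\{Z>x\}$, and the first such partial sum is at most $x-w/2+1$. Applying Chebyshev's inequality to the remaining summands gives
$$\mathbb P(Z>x)\le\frac{2\,\mathbb P(\mathcal E)}{(w/2-1)^2}\le\frac{\mathbb P(\mathcal E)}8,\qquad \mathbb P(Z>x-w)\ge\Big(1-\frac8{w^2}\Big)\mathbb P(\mathcal E)\ge0.9\,\mathbb P(\mathcal E).\qquad∎$$

**Proof of Lemma 2.** Condition on the net result of the comparisons between $i$ and $j$. Then $X_i$ and $X_j$ are independent, and their probabilities of exceeding $t$ are monotone in that result, in opposite directions. The two indicators thus have nonpositive covariance, which gives the variance bound.

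For the uniform bound, fix $\delta>0$. The function $f_I$ is continuous and monotone. Choose $O(1/\delta)$ points at which it takes the values $0,\delta h,2\delta h,\dots$, ending at $\min\{|I|,4h\}$. By Chebyshev's inequality, whp $|F_I-f_I|\le\delta h$ at all these points. Monotonicity then bounds the supremum by $2\delta h$. Counts below $t$ are treated in the same way. ∎

**Proof of Lemma 3.** Fix $Y$ and the internal randomness of the estimator, and hence $\widehat S$. Let $\mathcal A$ be the family of sets $A$ for which $L$ and $H$ exist and $|A\setminus\widehat S|\le u$. Such a set also has $|\widehat S\setminus A|\le v$.

Each $A\in\mathcal A$ admits at least $(\ell_1-u)(\ell_2-v)$ exchanges with $i\in L\cap\widehat S$ and $j\in H\setminus\widehat S$. None of them decreases the likelihood.

A resulting set $A'$ has $j\in A'\setminus\widehat S$ and $i\in\widehat S\setminus A'$. These two sets have sizes at most $u+1$ and $v+1$, so $A'$ arises at most $(u+1)(v+1)$ times. Therefore
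$$(\ell_1-u)(\ell_2-v)\sum_{A\in\mathcal A}P_A(Y)\le(u+1)(v+1)\sum_{A'}P_{A'}(Y).$$
Sum over $Y$, divide by the number of possible sets $A$, and average over the internal randomness. ∎

## 5 Discussion

The side conditions in the lower bounds of [SW18] cannot simply be removed. For Hamming error, counting loses the optimal constant beyond $h=\sqrt n$ and the optimal rate when $h=n^{1-o(1)}$. A small lottery recovers both. For general monotone requirements, no estimator can always match the performance available under stochastic transitivity.

Several questions remain open. Our results are asymptotic, and Theorem 1 does not cover $k/2<h<k$. We determined the threshold of counting only for $p=1$. For smaller $p$, the random design supplies noise that may do part of the lottery's work. Finally, Theorem 3 uses a specially constructed family and one comparison per pair. Repeated comparisons reveal information about noise levels, and we do not know whether an unbounded cost of robustness persists for $r\ge2$.
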